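# ROBUST INDEPENDENT SETS FOR SUBADDITIVE OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $\mu$-extendible independence systems with a monotone subadditive objective. We prove that some ordered independent set attains with its first $k$ elements, for every $k$, a fraction $1/(\sqrt\mu+O(\mu^{1/4}\sqrt{\log 2\mu}))$ of the best value of $k$ independent elements. Thus the square root law known for linear weights holds, with the same leading constant, for all such objectives. A second term of order $\mu^{1/4}$ is necessary. For monotone submodular objectives and sufficiently large $\mu$, the best possible fraction is exactly $2/(1+\sqrt{1+4\mu})$. If only cardinalities $k\ge3\mu^{1/3}$ matter, it is of order $\mu^{-1/3}$, up to a logarithmic factor. These are existence results.

**Key words.** robust matching, extendible system, subadditive function, submodular function, incremental maximization

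**AMS subject classifications.** 05B35, 05C70, 90C27

## 1. Introduction.

Let $(E,\mathcal F)$ be a finite independence system, and let $f:2^E\to\mathbb R_{\ge0}$ be monotone with $f(\emptyset)=0$. Denote by $v(k)$ the largest value of an independent set with at most $k$ elements. A *solution* $S$ is an independent set together with an order on its elements. Let $S_k$ consist of its first $k$ elements, with $S_k=S$ when $k>|S|$. The solution is *$\alpha$-robust* if $f(S_k)\ge\alpha v(k)$ for all $k$. It is *$\alpha$-robust from $k_0$* if this holds for all $k\ge k_0$.

Hassin and Rubinstein [7] introduced this notion for linear weights. They showed that maximizing the sum of the squared weights gives a $\frac1{\sqrt2}$-robust matching. Fujita, Kobayashi, and Makino [6] extended this to the intersection of two matroids. Kakimura and Makino [8] obtained the optimal factor $\frac1{\sqrt\mu}$ for all $\mu$-extendible systems, a class that contains matchings ($\mu=2$) and intersections of $\mu$ matroids.

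All of these proofs need weights that can be squared. We prove that the square root law does not depend on the existence of weights. It holds, with leading constant 1, whenever $f$ is *subadditive*, that is, $f(X\cup Y)\le f(X)+f(Y)$. We also show that the square root is forced only by small cardinalities, beyond which it gives way to a cube root.

The following table lists the worst-case value of $1/\alpha$ over $\mu$-extendible systems. Throughout, $L=\lceil\log_2 2\mu\rceil$.

| Objective | Cardinalities | Lower bound | Upper bound |
|---|---|---|---|
| linear [8] | all | $\sqrt\mu$ | $\sqrt\mu$ |
| submodular | all | $\frac12(1+\sqrt{1+4\mu})$ | the same, for $\mu\ge2^{100}$ |
| subadditive | all | $\sqrt\mu+\frac13\mu^{1/4}$, for $\mu\ge81$ | $\sqrt\mu+O(\mu^{1/4}\sqrt L)$ |
| each of the three | $k\ge3\mu^{1/3}$ | $\frac12\mu^{1/3}$ | $192L\mu^{1/3}$ |

For submodular objectives, the best earlier guarantee we know of is $\frac1{\mu+1}$. It follows from the analysis of the greedy algorithm [3, 5] and the truncation argument of [7, Theorem 2.2]. We know of no earlier guarantee for subadditive objectives on extendible systems.

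When every set is independent, the problem is called incremental maximization. Bernstein et al. [1] gave a constant factor for a class of objectives that includes maxima of linear functions. Bienkowski et al. [2] improved on greedy for submodular objectives. Robustness for large cardinalities was introduced, for matchings, by Matuschke, Skutella, and Soto [10].

Our results have two limitations. The construction uses optimal solutions for given cardinalities, so we claim no polynomial algorithm. Also, the constants are large and have not been optimized. In particular, we do not determine the submodular factor for ordinary matchings, which lies between $\frac13$ and $\frac12$.

In section 2, we give definitions and basic lemmas. Section 3 contains the main construction and the cube root law. In section 4, we prove the theorems for all cardinalities, and in section 5 we apply them to the selection of disjoint clusters.

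## 2. Robust independent sets.

Let $\mu$ be a positive integer. Following Mestre [11], a system is *$\mu$-extendible* if it has the following property. Whenever $C\subseteq D\in\mathcal F$, $e\notin D$, and $C+e\in\mathcal F$, there is a set $B\subseteq D\setminus C$ with $|B|\le\mu$ and $(D\setminus B)+e\in\mathcal F$. Direct sums and contractions preserve this property.

From now on the system is $\mu$-extendible and $f$ is monotone and subadditive, with $f(\emptyset)=0$. Then $v$ is nondecreasing and $v(k+l)\le v(k)+v(l)$. If $v(1)=0$, every solution is 1-robust. We therefore scale $f$ so that $v(1)=1$, and hence $v(k)\le k$. We fix an element $a$ with $\{a\}\in\mathcal F$ and $f(\{a\})=1$. We denote by $O_k$ an independent set with $|O_k|\le k$ and $f(O_k)=v(k)$.

We will build solutions by concatenating sequences. Repeated elements do no harm, since deleting the later occurrences can only enlarge each prefix.

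LEMMA 2.1. *For every $X\in\mathcal F$ and positive integer $y$, there is $T\subseteq O_y$ such that $X\cup T\in\mathcal F$ and $f(T)\ge v(y)-v(\mu|X|)$.*

*Proof.* Insert the elements of $X$ into $O_y$ one at a time, taking as $C$ the elements of $X$ already treated. Each insertion removes at most $\mu$ elements. Let $T$ be the part of $O_y$ in the final set. Then $O_y\setminus T$ is independent and has at most $\mu|X|$ elements, and $v(y)\le f(T)+f(O_y\setminus T)$. □

The next argument is familiar from auctions with subadditive bidders; see, for example, [4].

LEMMA 2.2. *For every set $U$ and $\tau>0$, there is a sequence $T$ of elements of $U$ such that $f(T_s)\ge\min\{\tau s,\ f(U)-\tau|U|\}$ for all $s$.*

*Proof.* Let $T$ maximize $f(T)-\tau|T|$ over the subsets of $U$, and order it arbitrarily. Then $f(T)\ge f(U)-\tau|U|$. Every $X\subseteq T$ satisfies $f(X)\ge f(T)-f(T\setminus X)\ge\tau|X|$. □

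We call a sequence $T$ a *$(u,y)$-ramp* if $f(T_s)\ge us/y$ for $s=1,\dots,y$. Taking $\tau=u/y$ gives the following.

COROLLARY 2.3. *A set with at most $y$ elements and value at least $2u>0$ contains a $(u,y)$-ramp.*

Our examples use two systems. The *star* has a center and $\mu$ leaves. A set is independent unless it contains both the center and a leaf. This system is clearly $\mu$-extendible.

The *two-class system* has ground set $Z\cup Y$, with $Z$ and $Y$ disjoint. A set with $z$ elements of $Z$ and $y$ elements of $Y$ is independent if

$$\mu z+y\le|Y|\qquad\text{or}\qquad z+\mu y\le|Z|. \tag{2.1}$$

In particular, $Z$ and $Y$ are independent.

LEMMA 2.4. *The two-class system is $\mu$-extendible.*

*Proof.* Let $C,D,e$ be as in the definition. By symmetry, assume $e\in Y$. If $D\setminus C$ contains an element of $Y$, exchange it for $e$. Otherwise $D\setminus C\subseteq Z$. If $|D\setminus C|\le\mu$, remove all of it. If not, remove $\mu$ of its elements and add $e$. This increases neither left-hand side in (2.1). □

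**2.1. Weighted robustness.** Let $n=|E|$ and $c_1\ge\dots\ge c_n\ge c_{n+1}=0$. Define

$$C(S)=\sum_{i=1}^n c_i\bigl(f(S_i)-f(S_{i-1})\bigr)=\sum_{k=1}^n(c_k-c_{k+1})f(S_k).$$

As in [7, Theorem 2.5], the second expression shows that an $\alpha$-robust solution $S$ satisfies $C(S)\ge\alpha C(S')$ for every solution $S'$. The guarantees of section 4 therefore hold for all such sequences $c$ at once.

## 3. Large cardinalities.

We begin with an example showing that a cube root cannot be avoided, however large the cardinalities are.

THEOREM 3.1. *For every $\mu$ and every positive integer $K$, there is a $\mu$-extendible system with linear weights in which no solution is $\alpha$-robust from $K$ for any $\alpha>2\mu^{-1/3}$.*

*Proof.* Let $t=\mu^{1/3}$. Take the two-class system with $|Z|=K$ and $|Y|=M=\lfloor t^2K\rfloor\ge K$. The elements of $Z$ have weight 1 and those of $Y$ have weight $1/t$. Then $v(K)=K$ and $v(M)\ge tK/2$.

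If $S$ satisfies the first inequality of (2.1), then $z\le K/t$, so $f(S_K)\le z+K/t\le\frac2t v(K)$. If it satisfies the second, then $f(S)\le K\le\frac2t v(M)$. □

THEOREM 3.2. *Every $\mu$-extendible system with a monotone subadditive objective has a solution that is $1/(192L\mu^{1/3})$-robust from $3\mu^{1/3}$.*

We prove this in a form that can be reused in section 4. As is usual for incremental problems [1, 9], we concatenate parts of optimal sets whose values grow geometrically. The difficulty is that each chosen element may exclude $\mu$ elements of every later set. We must therefore skip most of the sets and use only as much of the others as is needed.

Fix $\rho>0$ and a positive integer $k_1$. Write $V_j=v(k_j)$, and let $k_{j+1}$ be the least $k$ with $v(k)\ge8V_j$. Let $r$ be the last index for which $k_r$ exists. Since $v(7k_j)\le7V_j$,

$$k_{j+1}>7k_j. \tag{3.1}$$

Define the *demands* $D_j=8V_j/\rho$, so that $D_{j+1}\ge8D_j$. We have $v(k)<8V_j$ for $k<k_{j+1}$, and $v(k)<8V_r$ for all $k$. Hence a solution with $f(S_{k_j})\ge D_j$ for all $j$ is $\frac1\rho$-robust from $k_1$.

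LEMMA 3.3. *For $j=2,\dots,r$ there are integers $0\le x_j<y_j$ such that $k_1\le y_j\le k_j$,*

$$v(y_j)-v(x_j)\ge\frac{V_j}{4L},$$

*and one of the following holds:*

(a) $x_j=0$, $y_j\le\mu$, *and* $v(y_j)\ge V_j/2$;

(b) $x_j\ge2\mu k_{j-1}$;

(c) $x_j\ge\max\{\mu,\ y_j/2\}$.

*Proof.* If $v(\mu)\ge V_j/2$, take $x_j=0$ and $y_j=\min\{\mu,k_j\}$. Then (a) holds, and $y_j>k_1$ because $V_j/2>V_1$.

Otherwise let $x=\max\{\mu,k_{j-1}\}$, so that $v(x)<V_j/2$ and $x<k_j$. If $v(2^Lx)\le3V_j/4$, take $x_j=2^Lx$ and $y_j=k_j$, which gives (b).

In the remaining case put $z_i=\min\{2^ix,k_j\}$ for $i=0,\dots,L$. Then $v(z_L)-v(z_0)>V_j/4$, so some $i$ has $v(z_{i+1})-v(z_i)\ge V_j/(4L)$. Take $x_j=z_i$ and $y_j=z_{i+1}$, which gives (c). □

Set $y_1=k_1$ and

$$\lambda=\frac{\rho}{64L},\qquad\text{so that}\qquad\lambda D_j=\frac{V_j}{8L}.$$

Lemmas 2.1 and 3.3 and Corollary 2.3 now give the following.

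COROLLARY 3.4. *Let $j\ge2$, $X\in\mathcal F$, and $\mu|X|\le x_j$. Then there is a $(\lambda D_j,y_j)$-ramp $T$ with $X\cup T\in\mathcal F$.*

Thus index $j$ can supply $\lambda$ times its own demand. We allow index 1 a smaller surplus $\lambda_1$, and write $\lambda_j=\lambda$ for $j\ge2$.

LEMMA 3.5. *Suppose that*

$$2\le\lambda_1\le\lambda\le k_1\qquad\text{and}\qquad\lambda\lambda_1^2\ge16\mu. \tag{3.2}$$

*Then there is an index $p$ with the following property. Let $|P|\le1$, and let $T$ be a $(\lambda_pD_p,y_p)$-ramp with $P\cup T\in\mathcal F$. Then there is a solution that is $\frac1\rho$-robust from $k_1$ and begins with $P$, followed by a prefix of $T$ of value at least $D_1$.*

*Proof.* Let $\delta_j=D_j/y_j$ and $A=\lambda/2\ge1$. We select indices in two passes.

The first pass goes backward and selects *representatives*. Index $r$ is a representative. The representative preceding $j$ is the largest $i<j$ with $\delta_i>A\delta_j$, if there is one. Thus:

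(i) consecutive representatives $i<j$ satisfy $\delta_i>A\delta_j$;

(ii) if $i$ is any index and $j$ is the smallest representative with $j\ge i$, then $\delta_i\le A\delta_j$.

The second pass goes forward and divides the representatives into *groups*. Let $p_t$ be the smallest representative not yet in a group. Group $t$ consists of the representatives $j\ge p_t$ with $D_j\le\lambda_{p_t}D_{p_t}$. Let $q_t$ be its largest member, and put $q_0=0$. The index in the statement is $p_1$.

For each group define

$$\ell_t=\frac{D_{q_t}}{\lambda_{p_t}\delta_{p_t}}\le y_{p_t}.$$

*Block $t$* will be the prefix $T_{\lceil\ell_t\rceil}$ of some $(\lambda_{p_t}D_{p_t},y_{p_t})$-ramp $T$. Such a ramp satisfies

$$f(T_s)\ge\lambda_{p_t}\delta_{p_t}s\qquad\text{for }s\le\lceil\ell_t\rceil, \tag{3.3}$$

so the block has value at least $D_{q_t}$. The solution $S$ consists of $P$ followed by the blocks in order. Block 1 is taken from the given ramp. We must show that the other blocks can be chosen so that $S$ is independent, and that every demand is met.

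*Lengths.* We have $\ell_1\ge y_{p_1}/\lambda\ge k_1/\lambda\ge1$. By (i),

$$\frac{\ell_{t+1}}{\ell_t}\ge8A\,\frac{\lambda_{p_t}}{\lambda}\ge8.$$

Let $N_t$ be the total length of $P$ and the first $t$ blocks. It follows that

$$N_t\le1+2(\ell_1+\dots+\ell_t)\le4\ell_t. \tag{3.4}$$

*Independence.* Suppose that the first $t$ blocks have been chosen and that group $t+1$ exists. Write $p=p_t$, $q=q_t$, and $p'=p_{t+1}$. We claim that

$$y_{p'}\ge A\lambda_p^2\,\ell_t. \tag{3.5}$$

If $q=p$, then $D_{p'}>\lambda_pD_q$ and $\delta_{p'}<\delta_p/A$. Hence $y_{p'}>A\lambda_pD_q/\delta_p=A\lambda_p^2\ell_t$.

If $q>p$, then $D_{p'}\ge8D_q$, and applying (i) twice gives $\delta_{p'}<\delta_p/A^2$. Hence $y_{p'}>8A^2\lambda_p\ell_t$. This implies (3.5) because $8A\ge\lambda_p$.

By (3.2), (3.4), and (3.5),

$$y_{p'}\ge8\mu\ell_t\ge2\mu N_t.$$

In particular $y_{p'}>\mu$, so $p'$ is not of type (a). If it is of type (c), then $x_{p'}\ge y_{p'}/2\ge\mu N_t$. If it is of type (b), then (3.1) and $k_1\ge2$ give

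$$N_t\le1+k_1+\dots+k_{p'-1}\le2k_{p'-1},$$

and again $x_{p'}\ge\mu N_t$. Corollary 3.4, applied to the elements chosen so far, provides block $t+1$.

*Demands.* Let $q_{t-1}<i\le q_t$. The smallest representative $j\ge i$ lies in group $t$. By (i) and (ii), $\delta_i\le A\delta_j\le A\delta_{p_t}$. If $p_t>1$, this gives

$$\lambda_{p_t}\delta_{p_t}\ge2\delta_i. \tag{3.6}$$

If $p_t=1$, then either $i=1$, or $j>1$ and $\delta_i\le A\delta_j<\delta_1$. Since $\lambda_1\ge2$, (3.6) holds here too.

At most $y_i/2$ elements precede block $t$. For $t=1$ this follows from $|P|\le1$ and $y_i\ge2$. For $t>1$ we have $\delta_{p_{t-1}}>A\delta_{p_t}\ge\delta_i$ and $D_{q_{t-1}}\le D_i/8$, so

$$N_{t-1}\le4\ell_{t-1}\le4\cdot\frac{D_i/8}{2\delta_i}=\frac{y_i}4.$$

Therefore $S_{y_i}$ contains either all of block $t$ or its first $\lceil y_i/2\rceil$ elements. By (3.3) and (3.6),

$$f(S_{k_i})\ge f(S_{y_i})\ge\min\{D_{q_t},\ \delta_iy_i\}=D_i.\qquad\square$$

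*Proof of Theorem* 3.2. Take $\rho=192L\mu^{1/3}$, $\lambda_1=\lambda=3\mu^{1/3}$, and $k_1=\lceil\lambda\rceil$. Then (3.2) holds. Apply Lemma 3.5 with $P=\emptyset$. If $p=1$, the required ramp is contained in $O_{k_1}$, by Corollary 2.3. Otherwise Corollary 3.4 provides it. □

## 4. All cardinalities.

The following example shows that the bound $\sqrt\mu$ for linear weights does not carry over unchanged.

THEOREM 4.1. *Let $\mu\ge81$ and $\rho=\sqrt\mu+\frac13\mu^{1/4}$. There is a $\mu$-extendible system, with an objective that is the maximum of three nonnegative linear functions, in which no solution is $\alpha$-robust for any $\alpha>1/\rho$.*

*Proof.* Put $w=\rho-\mu/\rho$. Then $1\le\frac13\mu^{1/4}\le w\le\frac23\mu^{1/4}$ and $\rho\le\frac43\sqrt\mu$. Hence $w\rho<\mu/w$. Choose an integer $K$ so large that $M=\lfloor\mu K/w\rfloor$ satisfies

$$\frac wK\le\frac1\rho\qquad\text{and}\qquad\frac M{K+\mu}\ge w\rho.$$

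Take the direct sum of a star, with center $a$ and leaf set $Q$, and the two-class system with $|Z|=K$ and $|Y|=M$. Let

$$f(X)=\max\Bigl\{|X\cap\{a\}|,\ \ \frac{|X\cap Q|}{\rho}+\frac{w|X\cap Z|}{K},\ \ \frac{|X\cap Y|}{K+\mu}\Bigr\}.$$

Suppose that $S$ is $\alpha$-robust with $\alpha>1/\rho$. Every element other than $a$ has value at most $1/\rho$. Thus $S$ begins with $a$ and contains no leaf.

Since $f(Q\cup Z)=\rho$, we need $f(S_{K+\mu})>1$. Only the second linear function can provide this, so $S$ has more than $K/w$ elements of $Z$. This violates the first inequality of (2.1). The second must then hold, and it gives $|S\cap Y|\le K$. It follows that $f(S)\le w\le f(Y)/\rho$, a contradiction. □

Our main theorem matches this bound, up to a factor $O(\sqrt L)$ in the second term.

THEOREM 4.2. *There is an absolute constant $C$ such that every $\mu$-extendible system with a monotone subadditive objective has a $\frac1\rho$-robust solution, where*

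$$\rho=\sqrt\mu+2C\mu^{1/4}\sqrt L.$$

Lemma 3.5 leaves only the cardinalities below $k_1$ to be treated. We can cover them either with the single element $a$ or with a first block that rises fast enough. In the notation of section 3, call a sequence $T$ *steep* if $f(T_s)\ge\min\{s/\rho,D_1\}$ for all $s$.

LEMMA 4.3. *Assume (3.2), $v(k_1-1)\le\rho$, and $V_1\ge\mu/\rho$. Suppose that there is an independent $(\lambda_1D_1,k_1)$-ramp $T$ such that $T+a\in\mathcal F$ or $T$ is steep. Then there is a $\frac1\rho$-robust solution.*

*Proof.* Let $p$ be the index from Lemma 3.5. We first find an independent $(\lambda_pD_p,y_p)$-ramp $T$ such that $T+a\in\mathcal F$ or $T$ is steep.

For $p=1$ it is given. If $p$ is of type (b) or (c), then $x_p\ge\mu$, and Corollary 3.4 applies with $X=\{a\}$. If $p$ is of type (a), then $O_{y_p}$ contains a $(V_p/4,y_p)$-ramp. Here $V_p/4\ge\lambda D_p\ge D_1$ and

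$$\frac{V_p}{4y_p}\ge\frac{2V_1}{\mu}\ge\frac1\rho,$$

so this ramp is large enough and is steep.

Now apply Lemma 3.5. If $T+a\in\mathcal F$, take $P=\{a\}$. Then $f(S_k)\ge1\ge v(k)/\rho$ for $1\le k<k_1$. If $T$ is steep, take $P=\emptyset$. Then $f(S_k)\ge\min\{k/\rho,D_1\}$ for all $k$. For $k<k_1$ this is at least $v(k)/\rho$, since $v(k)\le\min\{k,V_1\}$. □

*Proof of Theorem* 4.2. Write $\Delta=C\mu^{1/4}\sqrt L$, so that $\rho=\sqrt\mu+2\Delta$. Only finitely many $\mu$ satisfy $\sqrt\mu<192L\mu^{1/3}$. We can therefore fix $C\ge1024$ such that $\lambda\ge3\mu^{1/3}$ for every $\mu$. Let $\lambda_1=\min\{\lambda,\Delta/32\}\ge2$. Then $\lambda\lambda_1^2\ge16\mu$, because

$$\lambda^3\ge27\mu\qquad\text{and}\qquad\lambda\Bigl(\frac\Delta{32}\Bigr)^2\ge\frac{\sqrt\mu}{64L}\cdot\frac{C^2\sqrt\mu\,L}{1024}\ge16\mu.$$

In each of the two cases below, $k_1$ will satisfy $v(k_1-1)\le\rho$ and $V_1>\sqrt\mu+\Delta$. It follows that $k_1\ge V_1\ge\rho/2\ge\lambda$, which completes (3.2), and that $V_1\ge\mu/\rho$. It also follows that $V_1\le\rho+1$, so $D_1\le16$ and $\lambda_1D_1\le\Delta/2$. By Lemma 4.3, it suffices to find an independent $(\Delta/2,k_1)$-ramp that is compatible with $a$ or is steep.

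Suppose first that $v(\mu)\le\sqrt\mu+\Delta$. If $v$ never exceeds $\rho$, then $\{a\}$ is $\frac1\rho$-robust. Otherwise let $k_1$ be the least $k$ with $v(k)>\rho$. By Lemma 2.1, some $U\subseteq O_{k_1}$ satisfies $U+a\in\mathcal F$ and $f(U)\ge\rho-v(\mu)\ge\Delta$. Corollary 2.3 gives the ramp.

Suppose now that $v(\mu)>\sqrt\mu+\Delta$. Let $k_1\le\mu$ be the least $k$ with $v(k)>\sqrt\mu+\Delta$. Apply Lemma 2.2 to $O_{k_1}$ with

$$\tau=\frac{V_1-\Delta/2}{k_1}\ge\max\Bigl\{\frac1{\sqrt\mu},\ \frac{\Delta}{2k_1}\Bigr\}.$$

We obtain an independent sequence with $f(T_s)\ge\min\{\tau s,\Delta/2\}$ for all $s$. It is a $(\Delta/2,k_1)$-ramp, and it is steep. □

**4.1. Submodular objectives.** A monotone submodular function with $f(\emptyset)=0$ is subadditive. So is its marginal value over a fixed set. This allows us to add the value of $a$ to what is gained afterward, and leads to an exact answer. Let

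$$\kappa=\frac{1+\sqrt{1+4\mu}}2,\qquad\text{so that}\qquad\kappa-1=\frac\mu\kappa.$$

THEOREM 4.4. (i) *For every $\mu$, there is a $\mu$-extendible system with a monotone submodular objective in which no solution is $\alpha$-robust for any $\alpha>1/\kappa$.*

(ii) *If $\mu\ge2^{100}$, then every $\mu$-extendible system with a monotone submodular objective has a $\frac1\kappa$-robust solution.*

*Proof.* (i) Take a star with center $a$ and leaf set $Q$. Add a set $Z$ of $\lceil\kappa\rceil$ unconstrained elements, and let

$$f(X)=\frac{|X\cap Q|}{\kappa}+\min\Bigl\{1,\ |X\cap\{a\}|+\frac{|X\cap Z|}{|Z|}\Bigr\}.$$

This function is monotone and submodular. We have $v(1)=1$ and $f(Q\cup Z)=\mu/\kappa+1=\kappa$. A solution that contains $a$ has total value 1. Any other solution has $f(S_1)\le1/\kappa$.

(ii) Let $\sigma=192L\mu^{1/3}$. For $\mu\ge2^{100}$ we have $\mu^{1/6}\ge384L$, and therefore $\kappa\ge2\sigma$.

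Suppose first that $v(\mu)\le\kappa-1$. Consider the contracted system $\{X\subseteq E-a: X+a\in\mathcal F\}$ with the monotone submodular objective $g(X)=f(X+a)-1$. Let $v'(k)$ be its optimal values. By Lemma 2.1,

$$v'(k)\ge v(k)-v(\mu)-1\ge v(k)-\kappa.$$

Let $S$ consist of $a$ followed by the solution that Theorem 3.2 gives for this system. If $v(k)\le\kappa$, then $f(S_k)\ge1\ge v(k)/\kappa$. Otherwise $k>\kappa$, so $k-1\ge3\mu^{1/3}$. Using $v'(k)\le2v'(k-1)$, we get

$$f(S_k)\ge1+\frac{v'(k-1)}{\sigma}\ge1+\frac{v'(k)}{2\sigma}\ge1+\frac{v(k)-\kappa}{\kappa}=\frac{v(k)}\kappa.$$

Suppose now that $v(\mu)>\kappa-1$. Take $\rho=\kappa$ and $\lambda_1=\lambda$, and let $k_1\le\mu$ be the least $k$ with $v(k)>\kappa-1$. Then $k_1\ge V_1>\kappa-1\ge\lambda\ge3\mu^{1/3}$, so (3.2) holds. Also $v(k_1-1)\le\rho$ and $V_1>\mu/\rho$.

Order $O_{k_1}$ greedily, always taking an element of largest marginal value. By submodularity these marginal values are nonincreasing, so the resulting sequence is a $(V_1,k_1)$-ramp. Since $V_1\ge\lambda D_1\ge D_1$ and $V_1/k_1>1/\rho$, it is a steep $(\lambda D_1,k_1)$-ramp. Lemma 4.3 completes the proof. □

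## 5. Clustering.

Suppose that we are given a family of admissible *clusters*, each a nonempty set of at most $c$ points. We must rank a collection of disjoint clusters without knowing how many of them will be used. If the value of a collection is the sum of the values of its clusters, the results of [7, 8] apply. They do not apply when clusters can substitute for each other, for example when the value is the total demand served by at least one chosen cluster.

COROLLARY 5.1. *If the value of a collection is monotone and subadditive, there is a ranked collection of disjoint clusters whose first $k$ members have, for every $k$, at least*

$$\frac1{\sqrt c+O(c^{1/4}\sqrt{\log 2c})}$$

*times the best value of at most $k$ disjoint clusters. If the value is monotone and submodular and $c\ge2^{100}$, the factor $2/(1+\sqrt{1+4c})$ can be guaranteed, and no larger factor can.*

*Proof.* A cluster meets at most $c$ members of a disjoint collection. Hence the disjoint collections form a $c$-extendible system, and Theorems 4.2 and 4.4(ii) apply.

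The example of Theorem 4.4(i) is of this form. Its center is the cluster $\{1,\dots,c\}$, its leaves are $\{1\},\dots,\{c\}$, and the elements of $Z$ are singletons on new points. □
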